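# The sequential tail of the parallel auction algorithm on random assignment problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove lower bounds on the parallel time of the auction algorithm with the standard bidding increments. There are $n$ persons and $n$ objects, the admissible pairs form a random graph of average degree $d\ge(\ln n)^3$, and the costs are independent and uniform on $[0,C]$. Suppose that the prices start at zero and that the initial $\epsilon$ is at most $\min\{C,(C/d)(\ln n)^{O(1)}\}$. Then, with high probability, the algorithm takes at least $n^{1-o(1)}$ steps on any number of processors. This holds for every synchronous or asynchronous schedule that depends on the costs only through past bids and in which persons read prices after becoming unassigned. For solutions of inverse polylogarithmic accuracy, it follows that concurrent bidding gives a speedup of at most $n^{o(1)}$. For dense problems with initial $\epsilon$ proportional to $C$, we show that the synchronous Jacobi method with $\epsilon$-scaling takes $\Omega(n/\ln n)$ steps in expectation.

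*Keywords.* Assignment problem; auction algorithm; asynchronous computation; parallel speedup; average-case analysis.

## 1. Introduction

We consider the problem of assigning $n$ persons to $n$ objects at minimum total cost. In the auction algorithm [2], an unassigned person bids for the object that is cheapest at the current prices, and offers a little more than would make its second choice equally attractive. All unassigned persons can do this at once, so the method appears well suited to machines with many processors.

Bertsekas and Castañon [3] proved that the bids may be computed asynchronously, and compared several parallel implementations on random problems. The speedup obtained from concurrent bids stayed about the same as $n$ increased from 500 to 2000. They attributed this to a long tail of iterations with very few bidders. Their experiments leave open whether the tail is an asymptotic obstacle, and whether asynchronism or a better choice of $\epsilon$ can remove it.

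In this paper we show that on sparse random problems the tail has length at least $n^{1-o(1)}$. For polylogarithmic degrees $d\ge(\ln n)^3$, this holds for every initial $\epsilon$ up to the cost range and for every scaling rule. It holds even if the processors are scheduled adaptively with knowledge of all previous bids. The same bound applies at higher densities when the initial $\epsilon$ is moderate. A separate argument treats the synchronous Jacobi method on dense problems with a large initial $\epsilon$. The precise assumptions are given in Section 2.

The underlying intuition is that of the coupon collector, used by Wilson [10] for the stable marriage problem. It does not transfer directly, because an auction bid also depends on the bidder's *second* choice. An object that has never received a bid can therefore hold down other prices and attract bidders toward itself. Most of our work goes into controlling this feedback.

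Naparstek and Leshem [8] gave average-case upper bounds for the auction algorithm on unweighted random graphs. Dobzinski et al. [5] and Assadi et al. [1] showed that auctions find nearly maximum matchings in few rounds. Salez and Shah [9] showed that a bounded number of iterations of belief propagation determines most of an optimal random assignment. These last three results allow a small fraction of the persons to remain unassigned or wrongly assigned. To our knowledge, no nearly linear lower bound for completing the auction on random costs has been published.

Two of our tools come from earlier work. Expansion of the cheap arcs is a standard way to bound dual prices; see Frieze and Sorkin [6]. For very small $\epsilon$ we use a change of variables and a product reference law due to Mordant [7], and we derive the version that we need.

In the next Section we describe the model and state the results. In Section 3 we reduce the main bound to one estimate, which is proved in Section 4. Section 5 treats speedup and dense problems.

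## 2. The model and the main results

Each pair $(i,j)$ is admissible with probability $d/n$, and is then called an *arc* and given a cost uniform on $[0,C]$. All choices are independent. We measure costs and $\epsilon$ in units of $C/d$. Equivalently, $c_{ij}$ is uniform on $[0,n]$ and is replaced by $\infty$ if it exceeds $d$. We write
$$\lambda=\ln n,\qquad \ell=\ln\lambda ,$$
and take $n$ sufficiently large throughout. *With high probability* means with probability $1-o(1)$.

A *phase* has a fixed parameter $\epsilon>0$ and starts with the empty assignment. Let $p_j(t)$ be the price of object $j$ at the start of step $t$. At this step the schedule selects a set $I(t)$ of unassigned persons, together with read times $\tau_{ij}(t)\le t$. Each $i\in I(t)$ examines the net costs
$$c_{ij}+p_j(\tau_{ij}(t)).$$
If the smallest is attained at $j_i$ and the second smallest equals $w$, then $i$ bids
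$$w-c_{ij_i}+\epsilon \tag{1}$$
for $j_i$. Object $j$ takes its highest bid, provided that this is at least $p_j(t)+\epsilon$. The bid becomes the new price, and the bidder replaces the previous holder. Ties are broken by index.

The phase ends when all persons are assigned. With $\epsilon$-scaling, its final prices initialize the next phase. The first phase starts with zero prices.

This is the asynchronous model of [3], with each price read once per bid. The *Jacobi method* selects all unassigned persons and reads current prices. The *serial method* selects one person and reads current prices. A step may contain any number of complete bids, so our lower bounds also allow for parallelism within a bid.

**Assumption 1.** The choices of $I(t)$ and $\tau_{ij}(t)$ depend only on independent randomness and on the earlier bids, including their best and second best objects and the costs of those two arcs.

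**Assumption 2.** For $i\in I(t)$, each $\tau_{ij}(t)$ is later than the last step at which $i$ submitted a bid or lost an object.

Delays may be unbounded. Assumption 2 holds in the synchronous implementations and the asynchronous Jacobi implementation of [3]. It excludes reuse of search results from a person's previous bid.

**Proposition 1.** *Fix $A\ge2$, and let $\lambda^3\le d\le n$ and $0<\epsilon\le\min\{d,\lambda^A\}$. Under Assumptions 1 and 2, with high probability the first phase takes at least*
$$n\exp(-\lambda^{9/10})$$
*steps. The probability estimate is uniform in $d$, $\epsilon$ and the schedule.*

If $d\le\lambda^A$, the only restriction on $\epsilon$ is that it not exceed the cost range. There is no lower limit on $\epsilon$, so the unscaled algorithm is also included.

**Proposition 2.** *In the setting of Proposition 1, suppose that at most $\lambda^A$ phases are used, with parameters between $\lambda^{-A}$ and the initial $\epsilon$. With high probability the serial method makes $n\lambda^{O(1)}$ bids in all. The ratio of its number of steps to that of any schedule satisfying Assumptions 1 and 2 is therefore at most $n^{o(1)}$, with high probability.*

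A phase ends within $n\epsilon$ of the optimal cost [3], and that cost is $\Omega(n)$ in our units. Proposition 2 thus covers any inverse polylogarithmic relative accuracy. It also shows that the exponent of $n$ in Proposition 1 is best possible.

**Proposition 3.** *Fix $\gamma>0$. Let the first phase have parameter $\epsilon$ with $\gamma n\le\epsilon\le d$, and let the second have parameter at most $\epsilon/2$. There is a constant $c=c(\gamma)>0$ such that, with probability at least $c$, the Jacobi method takes at least $cn/\lambda$ steps in the second phase.*

## 3. Reduction to a bound on unclaimed objects

In this Section and the next we consider the first phase. Put
$$R=5\lambda(\lambda^2+\epsilon),\qquad D=\ell^2(\ell^2+\epsilon),\qquad H=4\lambda+\epsilon+D,$$
$$m=n/\lambda^{A+60},\qquad y=\lambda^{1/3},\qquad z=\lambda^{3/4},\qquad K=\exp(\lambda^{0.89}).$$
Note that $mR\le10n\lambda^{-59}$.

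We make two simplifications. First, we replace $d$ by $\min\{d,2R\}$. By Lemma 2(a) below, with high probability no second best net cost in the truncated problem exceeds $R$, so the execution is unchanged. Thus $\ln d=O(\ell)$, and we still have $d\ge\max\{\lambda^3,\epsilon\}$ and $H\le2\ell^2(\lambda+\epsilon)\le4\ell^2d$.

Second, we take the costs to be exponential with mean $n$, again replaced by $\infty$ above $d$. With $s=d/n$, the likelihood ratio of one entry has second moment $e^s(2-2s+s^2)-1=1+O(s^3)$. Since $n^2s^3\to0$, the two laws of the cost matrix are at total variation distance $o(1)$.

### 3.1. Levels and prices

We process the bids of a step one at a time. The *threshold* of object $j$ is $p_j(t)+\epsilon$ until it accepts a bid in step $t$, and is its current price for the rest of that step. A bid is accepted when it meets the threshold. This gives the same result at the end of the step. A *moment* is the initial state or the state after one bid.

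An unassigned object is called *free*, and its price is zero. The *level* $w_i$ of person $i$ is the second best net cost in its latest bid, initially zero. At every moment,
$$w_i\le c_{ij}+p_j\quad\text{for all }i,j,\qquad\quad p_j=w_i-c_{ij}+\epsilon\quad\text{if }i\text{ holds }j. \tag{2}$$
The inequality is strict for the best object of the latest bid, whether that bid was accepted or rejected. By Assumption 2, all net costs in the person's next bid are at least $w_i$, so levels never decrease. We measure progress by
$$X=\frac1n\sum_i\min\{w_i,d\}.$$
One bid increases $X$ by at most $d/n$.

**Lemma 1.** *With high probability the following hold.*

(a) *Every object has at most $2d$ arcs.*

(b) *Any $s$ persons, or any $s$ objects, have at least $\min\{2s,2n/3\}$ neighbors through arcs of cost at most $\lambda^2$. If $s\ge m$, arcs of cost at most $\ell^2$ suffice.*

(c) *For $1\le g\le d$, any set of persons and any set of objects, both of size at least $n\ell^2/g$, are joined by an arc of cost less than $g$.*

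**Proof.** Part (a) is Chernoff's bound. In (b) it suffices to take $s\le\lceil n/3\rceil$. With cost limit $a$, the failure probability is at most $(en/s)^{3s}e^{-sa/4}$, and these bounds sum to $o(1)$. For (c), take a power of two $g'\in(g/2,g]$ and let $s=\lceil n\ell^2/(2g')\rceil$. The failure probability is at most $(en/s)^{2s}e^{-s^2g'/n}\le e^{-s\ell^2/4}$, and we sum over $g'$. □

Denote this event by $\mathcal E$. Our deterministic estimates are made on $\mathcal E$, but we never condition on it.

**Lemma 2.** (a) *All levels and prices are at most $R$.*

(b) *While $X\le\lambda$, fewer than $m$ persons have level above $H$.*

(c) *If $\epsilon\le\lambda^{1/4}$, then while $X\le\lambda$, all but $2m$ levels and all but $2m$ prices are within $y$ of $X$.*

**Proof.** Let $N(\cdot)$ denote neighbors through arcs of cost at most $a$. By (2),
$$|\{j:p_j\le x+a+\epsilon\}|\ge|N(\{j:p_j\le x\})|\qquad(x\ge0),$$
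$$|\{i:w_i>x-a-\epsilon\}|\ge|N(\{i:w_i>x\})|\qquad(x\ge a).$$
In the first inequality the free objects make up for any unassigned neighbors. In the second, the neighbors have price above $x-a$, so all of them are assigned.

Let $\mu$ be a median price and $r=\lceil\log_2n\rceil$. While a free object exists, iteration of these inequalities with $a=\lambda^2$ gives $\mu\le r(\lambda^2+\epsilon)$ and $\max_iw_i\le\mu+r(\lambda^2+\epsilon)$. Each person has two arcs of cost at most $\lambda^2$, so the next bid also respects the bound in (a).

Iteration with $a=\ell^2$ needs only $O(\ell)$ doublings from size $m$. Hence fewer than $m$ prices are below $\mu-D$, and fewer than $m$ levels are above $\mu+D$. If $X\le\lambda$, at most $n/4$ levels reach $4\lambda$, so $\mu\le4\lambda+\epsilon$. This proves (b).

By (2), and because free objects and unassigned persons are equal in number, all but $2m$ levels and all but $2m$ prices are within $2D$ of $\mu$. In case (c), we have $\mu+2D\le d$, so $|X-\mu|\le3D$. Finally $5D\le y$. □

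**Lemma 3.** *Consider bids by distinct persons for distinct objects, completed while $X\le\lambda$. Suppose that each object has price at most $x\ge0$ at the start of the step of its bid. Then the levels $w$ produced by these bids satisfy $\sum(w-x)^+\le n\ell^5$.*

**Proof.** List in time order the bids with $w\ge x+g$, where $1\le g\le d$. Each bidder read a price at most $x$ for every later object on the list, so its cost for that object is at least $g$. By Lemma 1(c), applied to the two halves of the list, there are at most $3n\ell^2/g$ such bids. Using Lemma 2, the sum is at most
$$n+\int_1^d\frac{3n\ell^2}{g}\,dg+\frac{3n\ell^2}{d}H+mR\le n\ell^5 .\qquad\square$$

### 3.2. Sweeps

We reveal an arc only when it is best or second best in a bid. For an unrevealed pair $(i,j)$, let $L_{ij}$ be the largest value of $(w-\pi_j)^+$ over the earlier bids of $i$, initially zero. Here $w$ is the level produced by the bid and $\pi_j$ is the price read. By Assumption 1, the unrevealed costs are conditionally independent given the past, and are conditioned only by these lower bounds.

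We may therefore compute a bid by a *sweep*. A variable $x$ rises from the bidder's old level until two net costs have been found. An unrevealed pair is *exposed* when $L_{ij}\le x-\pi_j<d$, and is then discovered at rate $1/n$. The total length of all sweeps so far is $\sum_iw_i$. The usual time change for exponential clocks gives the following fact.

**(P)** Suppose that some exposed pairs are marked at each point of each sweep, by a rule that depends only on the past. Their discoveries form a unit-rate Poisson process when time is measured by $1/n$ times the integral of the number of marked pairs.

In particular, objects with no revealed arc are discovered independently at rate one on the clock $X$. Every object must be discovered before the phase ends. Since $(1-e^{\ell-\lambda})^n\le1/n$, with high probability
$$\text{the phase does not end before }X\ge\lambda-\ell. \tag{3}$$

A point $x$ of a sweep is *safe* if the best object has already been found and the bid (1) with $w=x$ would be accepted. Otherwise it is *unsafe*. This depends only on the past. The safe length of a sweep is the amount by which its bid exceeds the threshold, or zero if the bid is rejected.

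A *rise* is the change in one object's price during one step. Its *excess* is its size minus $\epsilon$, and its *winner* is the last accepted bidder. Thus the total safe length equals the total excess of all rises. A step in progress is counted up to the current moment.

### 3.3. Claimed objects

Person $i$ is *linked* to object $k$ if the arc $(i,k)$ was discovered as second best in the latest bid of $i$, and $k$ has accepted no bid since its price was read. A newly discovered cost has a density, so almost surely all other net costs of $i$ are then strictly above $w_i$. If the link still holds when $i$ next bids, that bid is for $k$ and is accepted.

Let $\Gamma=66$ if $\lambda^{-31}<\epsilon\le\lambda^{1/4}$, and let $\Gamma=0$ otherwise. A *chain* of length $s\le\Gamma$ consists of objects $j_0,\dots,j_s$ and an unassigned person linked to $j_s$, where $j_0$ is free and the holder of $j_a$ is linked to $j_{a-1}$ for $a\ge1$. An object is *claimed* if it is assigned or is the object $j_0$ of a chain.

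A chain persists until one of its objects accepts a bid, which happens at the latest when its unassigned person bids. Then either $j_0$ becomes assigned or a shorter chain is formed. Hence claimed objects remain claimed. Also, chains of different free objects have different unassigned persons, because a person has at most one link.

Let $\sigma$ be the first moment at which $X\ge\lambda-z$.

**Lemma 4.** *The probability that $\sigma$ occurs with more than $K$ objects unclaimed is $o(1)$.*

**Proof of Proposition 1.** We may suppose that the phase ends. By (3), with high probability there is a period, starting at $\sigma$, in which $X$ increases by at least $z-\ell-1$ and stays below $\lambda$.

At $\sigma$, and at the start of each later step, choose a shortest chain for every claimed free object. Call its unassigned person *committed* for that step. By Lemma 4, at most $K$ unassigned persons are uncommitted.

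If $\Gamma=0$, the committed bids are for distinct objects, each free at the start of the step. Lemma 3, applied with $x=0$ to each person's last such bid, shows that they add at most $\ell^5$ to $X$. If $\Gamma=66$, at most $2m$ objects are free at $\sigma$, by Lemma 2(c). There are then at most $134m$ committed bids, and they add $o(1)$ to $X$.

The uncommitted bids must therefore add at least one to $X$. This requires at least $n/d$ such bids, and a step contains at most $K$ of them. The number of steps is at least $n/(Kd)\ge n\exp(-\lambda^{9/10})$. □

## 4. The number of unclaimed objects

We prove Lemma 4 separately in three ranges of $\epsilon$.

### 4.1. Large $\epsilon$

Let $\epsilon>\lambda^{1/4}$. We first show that the total excess up to $\sigma$ is at most $n\lambda^{0.88}$.

Consider a rise from price $p$ with excess $e$, whose winner has cost $c$ and reaches level $w$. Then $w-e=c+p$, so the interval $[w-e,w]$ lies above $p$ and within the winner's sweep. The intervals belonging to one person have disjoint interiors.

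For rises from zero, apply Lemma 3 with $x=0$ to each person's last such winning bid. Their total excess is at most $n\ell^5$.

By (2), the number of other rises is at most $\sum_iw_i/\epsilon$. By Lemma 2,
$$\sum_iw_i\le4\ell^2nX+mR\le5\ell^2n\lambda .$$
Put $g=\epsilon\lambda^{-1/8}$. Those with excess at most $2g$ contribute at most $10\ell^2n\lambda^{7/8}$.

Group the remaining rises by their old price, in intervals $[x,x+g)$. The objects in one group are distinct because $g\le\epsilon$. If a person wins total excess $e>2g$ in the group, its last winning bid there has $w\ge x+e$, so $w-(x+g)\ge e/2$. By Lemma 3, the group contributes at most $2n\ell^5$. The number of groups needed to cover $[0,H]$ is at most $H/g+1=O(\ell^2\lambda^{7/8})$. Rises from prices above $H$ contribute at most $mR$, by Lemma 2. This proves the asserted bound.

Now fix an object $j$. While it is free, every unrevealed pair $(i,j)$ is exposed throughout the sweeps of $i$ below level $d$. The persons with revealed arcs to $j$ account for length at most $2d^2$ below that level. A discovery at an unsafe point makes $j$ claimed: either $j$ is best and is taken, or the bid is rejected and leaves its author linked to $j$. By (P),
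$$\Pr(\mathcal E,\ j\text{ unclaimed at }\sigma)\le\exp(-\lambda+z+\lambda^{0.88}+1).$$
Summing over $j$ and using Markov's inequality proves Lemma 4 in this range.

### 4.2. Intermediate $\epsilon$

Let $\lambda^{-31}<\epsilon\le\lambda^{1/4}$. Most of the sweep length may now be safe. We show that safe discoveries build a large tree of links around a free object, after which a small unsafe length is enough to claim it.

Put $x_s=\lambda-(\Gamma+1-s)z$ for $0\le s\le\Gamma$. Stage 0 consists of the bids begun with $X<x_0$. Stage $s\ge1$ consists of those begun with $x_{s-1}\le X<x_s$, and its *late part* consists of those begun with $X\ge x_{s-1}+15y$. Stage $\Gamma$ ends at $\sigma$.

*The unsafe length.* Let $\Phi=\sum_iw_i-\sum_jp_j$, and use primes for a later moment. If $i$ holds $j$ at the later moment, then (2) gives
$$w_i-p_j\le c_{ij}=w_i'-p_j'+\epsilon .$$
The levels of the other persons have not decreased, and the other objects still have price zero. Hence $\Phi'-\Phi\ge-n\epsilon$. If $N$ rises begin between the two moments, the safe length between them is the increase of $\sum_jp_j$ minus $N\epsilon$. The unsafe length is therefore
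$$\Phi'-\Phi+N\epsilon\ge(N-n)\epsilon. \tag{4}$$

When $X>y$, Lemma 2(c) shows that at most $2m$ persons are unassigned. If $X$ then grows by $3y$, all but $4m$ prices change, and at most $2m$ of the changes belong to the step already in progress. So at least $n-6m$ rises begin. Four such periods fit in the late part of stage $\Gamma$. By (4), its unsafe length is at least $2n\epsilon$.

*The tree.* Call a person, or an object, *regular* as long as its level, or its price, has always been within $2y$ of $X$. Group the moments by $\lfloor X/y\rfloor$, and apply Lemma 2(c) at the first and last moment of each group. This shows that at most $4\lambda m$ persons and $4\lambda m$ objects are irregular at $\sigma$.

Fix $j$, let $M=\lceil\sqrt\lambda\rceil$, and let generation 0 be $\{j\}$. During stage $s$, while $j$ is unclaimed, mark an exposed pair $(i,k)$ at the point $x$ if $k$ is in generation $s$ and both of the following hold:

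(i) Either $s=0$, or $i$ was assigned at the start of the stage.

(ii) Either the point is unsafe, or the best object already found is regular and $x\le X+3y$.

A marked discovery at a safe point makes $i$ the holder of its best object, which we call a *child* of $k$. For $s<\Gamma$, generation $s+1$ consists of the first $M^{s+1}$ children found in stage $s$. The construction stops if there are fewer.

We note by induction that no object of the tree accepts a further bid while $j$ is unclaimed. Such a bid would assign $j$, or would displace a linked holder and form a chain. In particular, the children are distinct. By (i) and Assumption 2, a marked pair uses the current price of $k$, so the holder of each new child is indeed linked to its parent. A marked discovery at an unsafe point claims $j$, since either $k$ accepts the bid or the rejected bidder becomes linked to $k$.

*The marked length.* Let $k$ belong to generation $s\ge1$. Its price is at most $x_{s-1}+4y$. Let $i$ be regular at $\sigma$, and consider a bid of $i$ that uses a price of $k$ read before $k$ joined the tree. Let $w$ be the level of $i$ before this bid. That level is constant between the read and the bid, so regularity shows that the price read is at least $w-4y$ and the new level is at most $w+4y+1$. Such a bid contributes at most $9y$ to $L_{ik}$. All other bids use the current price. Thus
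$$L_{ik}+p_k\le\max\{w_i,\ x_{s-1}+13y\}.$$
In the late part of the stage, $w_i\ge x_{s-1}+13y$, and the sweeps of $i$ stay below $d$. The pair $(i,k)$, if unrevealed, is therefore exposed throughout these sweeps whenever (i) holds.

For each $k$ we lose only the following lengths:

- the sweeps of irregular persons;
- the sweeps of the at most $2m$ persons excluded by (i);
- the sweeps of the at most $2d$ persons having arcs to $k$;
- the safe length of bids for irregular objects.

Each person or object accounts for length at most $R$, so the total loss is at most $9\lambda mR\le n\min\{1,\epsilon\}$. The same estimate applies to all of stage 0, where the price of $j$ is always zero.

Consequently, on $\mathcal E$, if $j$ stays unclaimed and the construction continues, the clock in (P) advances by at least $x_0-1$ in stage 0. It advances by at least $M^sz/2$ in stage $s$ for $1\le s<\Gamma$, and by at least $M^\Gamma\epsilon\ge\lambda^2$ in stage $\Gamma$.

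For $j$ to be unclaimed at $\sigma$, either some stage $s<\Gamma$ has fewer than $M^{s+1}$ marked discoveries, or stage $\Gamma$ has no unsafe marked discovery. The bound just given for stage $\Gamma$ counts only unsafe points. The Poisson tail bounds give
$$\Pr(\mathcal E,\ j\text{ unclaimed at }\sigma)\le e^{1-x_0}\lambda^M+\Gamma e^{-Mz/16}+e^{-\lambda^2}\le\frac{e^{O(z)}}n .$$
Markov's inequality again proves Lemma 4.

### 4.3. Small $\epsilon$

Let $\epsilon\le\lambda^{-31}$. Here we compare the prices with an exact dual solution, and show that fewer than $K$ objects are free at $\sigma$. The next lemma concerns the exponential costs before truncation.

**Lemma 5.** *With high probability, the objects can be renumbered and there are an index $\rho$ and numbers $q_i$, with mean $\bar q$, and $u_j$ ($j\ne\rho$), such that*
$$r_{ij}=c_{ij}+q_i-u_j\ge0,\qquad r_{jj}=0\qquad(j\ne\rho),$$
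*and the following hold.*

(a) *If $r_{ij}\le1$, then $c_{ij}\le\lambda^3$.*

(b) *At most $e^{4z}$ indices have $u_j>\bar q+\lambda-3z$, and at most $m$ have $q_i<\bar q-\ell^2$.*

(c) *There are no sets $P\subset P'$ and $J\ni\rho$ with*
$$\lambda^{27}\le|P|\le n/\lambda^{50},\qquad|P'|\le2|P|,\qquad|J|\le|P|/\lambda^{27},$$
*that satisfy all three implications*
$$\begin{aligned}
j\in P\setminus J,\ \ r_{ij}=0&\ \Rightarrow\ i\in P,\\
j\in P\setminus J,\ \ r_{ij}\le1/\lambda&\ \Rightarrow\ i\in P',\\
j\in P'\setminus J,\ \ r_{ij}=0&\ \Rightarrow\ i\in P'.
\end{aligned}$$

**Proof.** *A reference law.* This part follows the idea of [7]. Omit one object and one person, and assign the rest optimally. If person $i$ holds $j$, give the move from $i$ to another person $i'$ the length $c_{i'j}-c_{ij}$. There are no negative cycles. Let $q_i$ be the distance to the omitted person, and put $u_j=\min_i(c_{ij}+q_i)$.

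A shortest path tree gives a spanning tree on the persons whose edges are the $n-1$ retained objects. Each object attains its minimum at both endpoints. Root this tree at the person $\rho$ with smallest $q_i$, and shift so that $q_\rho=0$. Number each retained object by its endpoint farther from $\rho$, and number the omitted object $\rho$.

Define a law $Q$ as follows. The order of the $q_i$ is uniformly random, the smallest is $q_\rho=0$, and the consecutive gaps are
$$\frac{nE_s}{s(n-s)},\qquad s=1,\dots,n-1,$$
with independent unit exponentials $E_s$. Given $q$, for $j\ne\rho$ let $\xi_{ij}$ equal $\max\{q_i,q_j\}$ plus an independent exponential of mean $n$. Let $u_j=\min_i\xi_{ij}$, attained at $i=\phi(j)$. Put $c_{ij}=\xi_{ij}-q_i$ for $i\ne j$, and $c_{jj}=u_j-q_j$. With $\Lambda(x)=n^{-1}\sum_i(x-q_i)^+$, we have
$$Q(u_j>x\mid q)=e^{-\Lambda(x)+\Lambda(q_j)},\qquad x\ge q_j. \tag{5}$$

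For a fixed tree, the map from $(q,u)$ to its $2n-2$ costs has Jacobian of absolute value one. On the region where that tree is feasible, direct substitution shows that the exponential density of column $j$ is $n^{-1}e^{-\Lambda(q_j)}$ times its conditional density under $Q$. Also $\sum_j\Lambda(q_j)=\sum_sE_s$. Summing over the numberings of the objects and the orders of the $q_i$, and normalizing the gap densities, gives the factor
$$(n-1)!\;n!\;n^{-(n-1)}\prod_{s=1}^{n-1}\frac n{s(n-s)}=n .$$
It therefore suffices to bound by $o(1/n)$ the $Q$-probability that (a), (b) or (c) fails and $\phi$ defines a tree rooted at $\rho$.

*Parts* (a) *and* (b). The range of $q$ is $\sum_sE_s(1/s+1/(n-s))$. By exponential moments it is at most $\lambda^2/2$, except with probability $e^{-\Omega(\lambda^2)}$. By (5), the same is true of $\max_ju_j-\max_iq_i$. This gives (a).

The consecutive gaps of the numbers $\Lambda(q_j)$ are $E_s/(n-s)$. For $j\neq\rho$ these numbers are thus the order statistics of $n-1$ unit exponentials. By (5), the numbers $\Lambda(u_j)$, taken in random order, are independent sums of two unit exponentials. Since $\Lambda(u_j)\ge u_j-\bar q$, the first count in (b) is bounded by a binomial variable of mean at most $(1+\lambda)e^{3z}$.

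The $\lceil m\rceil$th smallest $q_i$ lies below $\bar q$ by at most $\sum_{s\ge m}E_s/s$. This sum has mean $O(\ell)$ and coefficients at most $1/m$. Chernoff's bound gives both statements of (b).

*Part* (c). Condition on $q$, with range at most $\lambda^2/2$. The columns are then independent. Let $\psi(j)$ be the index of the second smallest $\xi_{ij}$ if that value is at most $u_j+1/\lambda$, and leave $\psi(j)$ undefined otherwise. By (5),
$$\mathrm E\frac1{\Lambda'(u_j)}=\int_{q_j}^\infty e^{-\Lambda(x)+\Lambda(q_j)}dx\le\lambda^2 .$$
The probability that $\phi(j)=i$ is at most this integral divided by $n$.

Given $u_j$ and $\phi(j)$, every other $\xi_{ij}-u_j$ dominates an exponential of mean $n$. Of these variables, $n\Lambda'(u_j)-1\ge n\Lambda'(u_j)/2$ have exactly that law. Using Jensen's inequality for the last bound, we obtain
$$Q(\phi(j)=i)\le\frac{\lambda^2}n,\qquad Q(\psi(j)=i)\le\frac{\lambda^2}n,\qquad Q(\psi(j)\text{ is defined})\ge\lambda^{-4}. \tag{6}$$

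Put $L=\lceil\lambda^7\rceil$ and $L'=\lceil\lambda^{28}\rceil$. The *$L$-path* from $j$ is $j,\phi(j),\dots,\phi^{L-1}(j)$, stopped at $\rho$. Let $U_k$ be the number of $L$-paths containing $k$, and let $b=\lceil\lambda\rceil$. To estimate $\mathrm EU_k^b$, reveal $b$ paths in turn. The index $k$ and the earlier paths occupy at most $bL$ indices. By (6), the expected number of starts whose path meets this set is at most $2bL^2\lambda^2$. Hence $\mathrm EU_k^b\le(2bL^2\lambda^2)^b$, and all $U_k\le\lambda^{19}$ except with probability $o(1/n)$.

Suppose that this bound holds, that $\phi$ is a tree, and that $P,P',J$ violate (c). Put $t=\lceil|P|/\lambda^{27}\rceil$. Since $|J|\le t$ and $(t+tL)\lambda^{19}<|P|$, we can greedily choose $t$ disjoint $L$-paths that start in $P$ and avoid $J$. They remain in $P$. For each $t\le2n/\lambda^{77}$, there are at most $(n+1)^{2t}$ choices of their starts and of $J$. Fix one such choice.

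Reveal $\phi$ and $\psi$ along these paths, abandoning the exploration if the paths repeat an index or meet $J$. By (6), the probability of completing it with fewer than $t\lambda^3/2$ values of $\psi$ defined is at most $e^{-t\lambda^3/8}$. Next, from each of these values, follow $\phi$ to form a side path of $L'$ indices.

A *collision* occurs when a revealed column points into $J$ or to an index already seen. Discard a side path if its start is involved in a collision or if it encounters one. At most $2tLL'$ columns are revealed, and at most $2tLL'$ indices are seen or lie in $J$. By (6), the number of collisions is dominated by a binomial variable of mean at most
$$8t^2(LL')^2\lambda^2/n\le t .$$
It is below $t\lambda^2$ except with probability at most $e^{-t\lambda^2}$.

A collision discards at most two side paths, so at least $t$ disjoint side paths remain. They lie in $P'$, which gives $|P'|\ge tL'>2|P|$, a contradiction. The exceptional probabilities, multiplied by $(n+1)^{2t}$ and summed over $t$, total $o(1/n)$. □

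We now finish the proof of Lemma 4. Suppose that $k\ge K$ objects are free at $\sigma$. Put $x_*=\bar q+\lambda-3z$ and
$$P(x)=\{i:w_i+q_i\le x\},\qquad S(x)=\{j\ne\rho:p_j+u_j\le x\}.$$
By (2) and Lemma 5(a), for $0\le a\le1$,
$$j\in S(x),\ \ r_{ij}\le a\ \Rightarrow\ i\in P(x+a). \tag{7}$$
In particular $S(x)\subset P(x)$.

If $i\in P(x)$ holds $j\ne\rho$, then $p_j+u_j\le w_i+q_i+\epsilon$, so $j\in S(x+\epsilon)$. This accounts for at least $|P(x)|-k-1$ assigned objects. For $x\ge x_*$, Lemma 5(b) places at least $k-e^{4z}-1$ free objects in $S(x)$. Therefore
$$|P(x_*)|\ge K/2,\qquad|S(x+\epsilon)|\ge|P(x)|-e^{4z}-2\quad(x\ge x_*). \tag{8}$$

Let $\eta=\lambda^{-28}$, and call $x$ *slow* if $|P(x)|\le(1+\eta)|P(x-\epsilon)|$. Since no set has more than $n$ elements, every $x\ge x_*$ is followed by a slow value in $[x+\epsilon,\ x+3\lambda\epsilon/\eta]$. Choose such a value $x'$ after $x$, and then such a value $x''$ after $x'+1/\lambda$. Our bound on $\epsilon$ gives $x''\le x+2/\lambda$. Put
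$$P=P(x'),\qquad P'=P(x''),\qquad J=(P\setminus S(x'))\cup(P'\setminus S(x''))\cup\{\rho\}.$$
By (7), these sets satisfy the three implications of Lemma 5(c). If $|P'|\le2|P|$, then (8) gives $|J|\le4\eta|P|$. Hence either $|P|>n/\lambda^{50}$ or $|P'|>2|P|$.

Thus $|P(x)|$ doubles whenever $x$ increases by $2/\lambda$, until it exceeds $n/\lambda^{50}$. It follows that $|P(x_*+3)|>n/\lambda^{50}$. By Lemma 5(b), more than $2m$ persons have level at most $\lambda-3z+3+\ell^2$. This contradicts Lemma 2(c), because $X\ge\lambda-z$. The proof of Lemma 4, and with it that of Proposition 1, is complete.

## 5. Speedup and dense problems

**Proof of Proposition 2.** Consider a phase whose largest initial price is $\pi$, and reset the levels to zero. Relations (2) hold, and free objects have price at most $\pi$. The two growth inequalities in the proof of Lemma 2 remain valid for $x\ge\pi$ and $x\ge\pi+a$, respectively. That proof shows that all prices in the phase are at most $\pi+R$.

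No price in the whole computation therefore exceeds $\lambda^AR$. Each serial bid raises a price by at least $\lambda^{-A}$, so there are at most $n\lambda^{2A}R$ bids. Proposition 1 gives the bound on the ratio. □

On dense problems with large $\epsilon$, a different mechanism produces a tail. The last bid of the first phase overprices one object, and a few bidders must then raise many other prices to match it.

**Proof of Proposition 3.** We return to uniform costs. We first show that, with probability bounded away from zero, the first phase ends with one price at least $1.99\epsilon$ and all others in $[\epsilon,1.01\epsilon]$.

Consider the greedy process on the untruncated matrix in which each unassigned person examines only the free objects. Assigned objects have price at least $\epsilon$. Hence this process agrees with the Jacobi method as long as two free objects remain and all second best costs are below $\epsilon$.

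Reveal the best objects and the two smallest costs in each bid. For a losing bidder, reveal whether its second choice is still free, but not its identity. By symmetry, when $k$ objects remain, the best objects of the $k$ bidders are independent and uniform among them. So $k$ evolves as the number of empty bins when $k$ balls are thrown into $k$ bins.

Write each uniform cost as $n(1-e^{-E/n})\le E$, with $E$ exponential of mean $n$. Conditional on the sequence of values of $k$, the exponential value of each person's level increases in a step with $k\ge2$ by at most $n/(k-1)$ times a sum of two independent unit exponentials. The expected largest increase is $O(n\ln k/k)$.

The number of empty bins has mean $k/e+O(1)$ and variance $O(k)$. Fix a large constant $k_0=k_0(\gamma)$. With probability at least $1/2$, the number $k$ falls by a factor between two and four at each step until it is at most $k_0$. Given this, the sum of the largest increases has mean $O(n\ln k_0/k_0)$. It is therefore at most $\epsilon/200$ with probability at least $1/2$.

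From there, with probability bounded below in terms of $\gamma$, at most one further step leaves exactly one free object, all levels are at most $\epsilon/100$, and the last person's cost for that object is at most $\epsilon/100$. Its second best net cost in the auction is at least $\epsilon$. By (1), the final prices are as asserted.

Now let $k_1=\lceil300\lambda/\gamma\rceil$. With high probability, any $k_1$ persons and any $k_1$ objects are joined by an arc of cost at most $\epsilon/100$. Also, with high probability every person has at least $0.3\epsilon$ arcs of cost at most $0.4\epsilon$.

Consider the last moment of the second phase with $k_1+1$ free objects. At least $k_1$ of them have price at most $1.01\epsilon$. By (2), fewer than $k_1$ persons have level above $1.02\epsilon$. The parameter of this phase is at most $\epsilon/2$, so at most $k_1$ objects have price above $1.52\epsilon$.

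Before the phase ends, some person must prefer the object whose initial price is at least $1.99\epsilon$. At least $0.3\epsilon$ objects must then have price at least $1.59\epsilon$. This requires at least $0.3\epsilon-k_1$ further bids, and a step contains at most $k_1+1$ of them. □

## 6. Conclusions

We have shown that the long tail observed in [3] is an asymptotic feature of the auction algorithm. On random problems of polylogarithmic degree at least $(\ln n)^3$, the parallel time is at least $n^{1-o(1)}$ for every initial $\epsilon$ up to the cost range and every schedule satisfying Assumptions 1 and 2. For comparison, one processor can solve problems of this size, with polynomially bounded integer costs, in time $n^{1+o(1)}$ by the method of [4]. A polynomial gain from concurrent bids on these problems therefore requires a change in the bidding rule, the initialization or the scheduling assumptions.

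Our results do not cover small integer cost ranges with many ties, or implementations that reuse old search results. They also leave open the case where the initial $\epsilon$, in units of $C/d$, is larger than polylogarithmic but is $o(n)$. The time lower bounds apply at any final accuracy, whereas the comparison with the serial auction is proved only for the accuracies in Proposition 2.
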